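\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage[title]{appendix}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\URE}{\mathrm{URE}}
\newcommand{\ST}{\mathcal{S}_T^+}
\newcommand{\M}{\mathcal{M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{A Short Proof of the Optimality of URE Shrinkage Estimators of Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shrinkage estimators of fixed effects can be tuned by minimizing an unbiased
risk estimate (URE). \citet{kwon} showed that, for vector-valued effects and
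under moment conditions alone, the URE approximates the loss uniformly over all
positive semidefinite hyperparameters, so that the tuned estimator is
asymptotically as good as an oracle. I give a short and elementary proof of this
theorem. Grouping units with similar noise covariance matrices gives a bound in
which the hyperparameter does not appear, and it then remains only to compute
the variance of a sum. The proof also shows that the theorem's assumption on
sample quantiles can be deleted, and it applies to shrinkage toward covariates.
\end{abstract}

\section{Introduction}

Many empirical studies estimate an effect for each of a large number of units,
such as teachers, from a few observations per unit. The estimates are noisy, and
it is common to shrink them. When each unit has several effects, one per year
for instance, the amount and the direction of shrinkage are governed by a matrix
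that has to be chosen from the data.

Let $y_j\in\mathbf{R}^T$, $j=1,\dots,J$, be unbiased for $\theta_j$ with known
variance $\Sigma_j$. A normal model with prior $N(0,\Lambda)$ suggests the
estimator $\Lambda(\Lambda+\Sigma_j)^{-1}y_j$. For $T=1$, \citet{xkb} proposed
choosing $\Lambda$ to minimize an unbiased risk estimate (URE) and proved that
this choice is asymptotically optimal. Their argument sorts the units by
variance and applies a martingale maximal inequality, so it depends on the
variances being scalars. \citet{kwon} proved optimality for every $T$, without
normality, by showing that the difference between the URE and the loss vanishes
in $L^1$ uniformly over the hyperparameters.\footnote{I know of no other proof
of this theorem for $T>1$. \citet{bmw} apply URE tuning to two-way layouts, and
\citet{barnhard} gives oracle inequalities for nonlinear shrinkage rules. Both
work with normal noise.} The purpose of this paper is to give a simpler proof of
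Kwon's theorem.

The difficulty lies in controlling averages of the form
\begin{equation}\label{eq:avg}
  \frac1J\sum_{j=1}^J(\Lambda+\Sigma_j)^{-1}W_j ,
\end{equation}
with independent and centered $W_j$, over the unbounded cone of positive
semidefinite $\Lambda$. Kwon maps the cone onto a bounded set, proves pointwise
convergence, verifies a stochastic Lipschitz condition in the new parameter,
invokes the generic uniform law of large numbers of \citet{andrews}, and checks
uniform integrability. These steps are carried out once for the terms quadratic
in the data and again for the term involving the shrinkage location.

I discretize the covariance matrices and leave $\Lambda$ alone. If the
$\Sigma_j$ were all equal, the inverse would factor out of \eqref{eq:avg},
leaving a bounded matrix times a sample mean. In general the $\Sigma_j$ are
bounded, so the units fall into finitely many groups within which $\Sigma_j$ is
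almost constant. The inverse factors out of each group, with an error that is
small for all $\Lambda$ at once. This one inequality replaces all five steps
above, for every term. The device itself is classical: finite partitions are the
usual way to treat equicontinuous families of functions (see \citealp{rao}).
In the shrinkage literature, \citet{wmbz} group scalar observations by variance
to construct a different estimator. Here the groups appear only in the proof.

I also show that a condition on sample quantiles, which Kwon assumes for one of
the estimators, follows from the other assumptions. Kwon's separate result on
forecasting is not considered.

\bigskip

\noindent\textbf{Notation.} I follow the notation of \citet{kwon}. The norm
$\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\ST$ is
the cone of positive semidefinite $T\times T$ matrices. The singular values of a
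$T\times T$ matrix $A$ are $s_1(A)\ge\dots\ge s_T(A)$. Thus $s_1$ is the
operator norm, $s_1(A)\le\|A\|$, $\|AW\|\le s_1(A)\|W\|$ and
$|\tr A|\le\sqrt T\|A\|$. For random $W$, write
$\|W\|_{L^2}=(\E\|W\|^2)^{1/2}$. Sums over $j$ run from $1$ to $J$ unless
indicated otherwise, whereas $\sup_j$ and $\inf_j$ run over all $j\ge1$.

\section{URE estimators}

The definitions in this section are from \citet[Section 2]{kwon}.

\subsection{Fixed effects as unknown means}

The effects $\theta_j\in\mathbf{R}^T$ form a nonrandom sequence. For each unit
there is a preliminary estimate $y_j=(y_{j1},\dots,y_{jT})'$ with mean
$\theta_j$ and known, positive definite variance matrix $\Sigma_j$. Write
$\varepsilon_j:=y_j-\theta_j$. Limits are taken as $J\to\infty$ with $T$ fixed.

\subsection{Classes of shrinkage estimators}

Given locations $\mu=(\mu_1,\dots,\mu_J)$ and a matrix $\Lambda\in\ST$, the
estimator $\hat\theta(\mu,\Lambda)$ has components
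\[
  \hat\theta_j
  :=\mu_j+\Lambda(\Lambda+\Sigma_j)^{-1}(y_j-\mu_j)
  =y_j-\Sigma_j(\Lambda+\Sigma_j)^{-1}(y_j-\mu_j).
\]
A class of estimators is specified by a set $\M$ of admissible locations, which
may depend on the data. In $\M_{\mathrm m}$, every $\mu_j$ equals the grand mean
$\overline y_J:=\frac1J\sum_jy_j$. In $\M_{\mathrm g}$, every $\mu_j$ equals a
common vector $\mu_0$ from the box
\[
  \mathcal B:=\{\mu_0\in\mathbf{R}^T:|\mu_{0t}|\le q_t\text{ for }t=1,\dots,T\}.
\]
Here $\tau\in(0,1)$ is fixed and $q_t$ is the $1-\tau$ sample quantile of
$|y_{1t}|,\dots,|y_{Jt}|$, that is, the $\lceil(1-\tau)J\rceil$th smallest of
these numbers. When all the $\mu_j$ coincide, I write their common value in
place of $\mu$.

\subsection{The risk estimate}

The loss is $\ell(\theta,\hat\theta):=\frac1J\sum_j\|\hat\theta_j-\theta_j\|^2$,
and the risk is its expectation. The risk estimate is
$\URE(\mu,\Lambda):=\frac1J\sum_j\URE_j$, with
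\[
  \URE_j:=\tr\Sigma_j-2\tr\big((\Lambda+\Sigma_j)^{-1}\Sigma_j^2\big)
  +\|\Sigma_j(\Lambda+\Sigma_j)^{-1}(y_j-\mu_j)\|^2 .
\]
The URE estimator is $\hat\theta^{\URE}:=\hat\theta(\hat\mu,\hat\Lambda)$, where
$(\hat\mu,\hat\Lambda)$ minimizes the URE over $\M\times\ST$. Since the infimum
need not be attained, I allow any measurable choice that comes within $1/J$ of
it. The benchmark is the oracle loss
$\ell^{\mathrm{OL}}:=\inf_{\M\times\ST}\ell(\theta,\hat\theta(\mu,\Lambda))$.

\section{Optimality of the URE estimators}

The quantity to be controlled is the largest error of the risk
estimate,\footnote{The suprema in this paper are measurable, since by continuity
they can be taken over countable sets. For $\mathcal B$, for example, take
$\mu_{0t}=c_tq_t$ with rational $c_t\in[-1,1]$.}
\[
  \Delta_J(\M):=\sup_{\mu\in\M,\ \Lambda\in\ST}
  \big|\URE(\mu,\Lambda)-\ell(\theta,\hat\theta(\mu,\Lambda))\big| .
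\]
A standard comparison, used by both \citet{xkb} and \citet{kwon}, shows that it
bounds the excess risk.

\begin{lemma}\label{lem:oracle}
$0\le\E\big[\ell(\theta,\hat\theta^{\URE})-\ell^{\mathrm{OL}}\big]
\le2\E\Delta_J(\M)+1/J$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:oracle}.
\end{proof}

I start from the same expansion of the error as those papers. Put
$r_j:=\Sigma_j(\Lambda+\Sigma_j)^{-1}(y_j-\mu_j)$, so that
$\hat\theta_j-\theta_j=\varepsilon_j-r_j$. The term $\|r_j\|^2$ occurs in both
the risk estimate and the loss, and therefore
\begin{align}
  \URE_j-\|\hat\theta_j-\theta_j\|^2
  &=\tr\Sigma_j-\|\varepsilon_j\|^2+2r_j'\varepsilon_j
    -2\tr\big((\Lambda+\Sigma_j)^{-1}\Sigma_j^2\big)\notag\\
  &=u_j+2\tr\big((\Lambda+\Sigma_j)^{-1}V_j\big)
    -2\mu_j'(\Lambda+\Sigma_j)^{-1}w_j,\label{eq:decomp}
\end{align}
where
\[
  u_j:=\tr\Sigma_j-\|\varepsilon_j\|^2,\qquad
  V_j:=\Sigma_j(\varepsilon_jy_j'-\Sigma_j),\qquad
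  w_j:=\Sigma_j\varepsilon_j .
\]
These three variables have mean zero and do not involve $(\mu,\Lambda)$. The
identity is algebraic, so it also holds for data-dependent hyperparameters.

The only assumption I use is Assumption 3.1 of \citet{kwon}.

\begin{assumption}[Independence and moments]\label{as:main}
{\rm(i)} The $y_j$ are independent, with means $\theta_j$ and variances
$\Sigma_j$; {\rm(ii)} $m:=\sup_j\E\|y_j\|^4<\infty$; and
{\rm(iii)} $a:=\inf_js_T(\Sigma_j)>0$.
\end{assumption}

\begin{theorem}[Uniform accuracy of the URE]\label{thm:main}
Under Assumption \ref{as:main},
\begin{align*}
  \mathrm{(i)}\quad&\sup_{\Lambda\in\ST}
  \big|\URE(\overline y_J,\Lambda)
  -\ell(\theta,\hat\theta(\overline y_J,\Lambda))\big|\overset{L^1}{\to}0,\\
  \mathrm{(ii)}\quad&\sup_{\mu_0\in\mathcal B,\ \Lambda\in\ST}
  \big|\URE(\mu_0,\Lambda)
  -\ell(\theta,\hat\theta(\mu_0,\Lambda))\big|\overset{L^1}{\to}0.
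\end{align*}
\end{theorem}
\begin{proof}
See Appendices \ref{app:group} and \ref{app:main}.
\end{proof}

By Lemma \ref{lem:oracle}, the URE estimators based on $\M_{\mathrm m}$ and
$\M_{\mathrm g}$ attain their oracle risks asymptotically.
Theorem \ref{thm:main} is Theorem 3.1 of \citet{kwon} with one hypothesis
removed. Part (ii) there also requires $\limsup_J\E q_t^2<\infty$ (Kwon's
Assumption 3.2), which is verified in that paper's Appendix C when the errors
come from a scale family. This bound always holds under
Assumption \ref{as:main}, by Markov's inequality for the empirical distribution
of the $y_{jt}^2$.

\begin{example}[Teacher value-added]
In Kwon's application,
$\Sigma_j=\sigma^2\mathrm{diag}(1/n_{j1},\dots,1/n_{jT})$, where $n_{jt}$ is the
number of students taught by teacher $j$ in year $t$.
Assumption \ref{as:main}(iii) gives $n_{jt}\le\sigma^2/a$, so $\Sigma_j$ takes
finitely many values. The groups in the proof can then be taken to consist of
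teachers with the same class sizes, and no approximation is needed.
\end{example}

Two supplements are not needed for Theorem \ref{thm:main}.
Appendix \ref{app:cov} covers shrinkage toward covariates by the same proof.
Appendix \ref{app:rate} shows, by a different argument, that the convergence
takes place at rate $J^{-1/2}$.

\begin{appendices}

\section{Optimality with covariates}\label{app:cov}

Let $Z_j$ be nonrandom $T\times k$ matrices of covariates, and let
$\hat\gamma^{\mathrm{OLS}}:=(\sum_jZ_j'Z_j)^{-1}\sum_jZ_j'y_j$. For a fixed
$B>0$, the set $\M_{\mathrm{cov}}$ consists of the locations $\mu_j=Z_j\gamma$
with $\|\gamma\|\le B\|\hat\gamma^{\mathrm{OLS}}\|$. The following is
Theorem A.1 of \citet{kwon}.

\begin{theorem}[Shrinkage toward covariates]\label{thm:cov}
Let Assumption \ref{as:main} hold. If $\sup_j\|Z_j\|<\infty$ and
$\frac1J\sum_jZ_j'Z_j$ has a nonsingular limit, then
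$\E\Delta_J(\M_{\mathrm{cov}})\to0$.
\end{theorem}

\section{Proofs of the main results}

For a sequence $W=(W_j)_{j\ge1}$ of random $T\times p$ matrices, define
\[
  D_J(W):=\sup_{\Lambda\in\ST}
  \Big\|\frac1J\sum_j(\Lambda+\Sigma_j)^{-1}W_j\Big\| .
\]
All of the required uniformity in $\Lambda$ comes from the next lemma.

\begin{lemma}[Grouping]\label{lem:group}
Let $(\Sigma_j)$ be a bounded sequence in $\ST$ with
$a=\inf_js_T(\Sigma_j)>0$. If the $W_j$ are independent with mean zero and
$v:=\sup_j\|W_j\|_{L^2}<\infty$, then $\|D_J(W)\|_{L^2}\to0$.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:oracle}}\label{app:oracle}

Write $\Delta_J=\Delta_J(\M)$. For every realization of the data,
\[
  \ell^{\mathrm{OL}}\le\ell(\theta,\hat\theta^{\URE})
  \le\URE(\hat\mu,\hat\Lambda)+\Delta_J
  \le\inf_{\M\times\ST}\URE+\Delta_J+\tfrac1J
  \le\ell^{\mathrm{OL}}+2\Delta_J+\tfrac1J .
\]
Subtract $\ell^{\mathrm{OL}}$ and take expectations.\qed

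\subsection{Proof of Lemma \ref{lem:group}}\label{app:group}

Fix $\delta>0$. Since the sequence $(\Sigma_j)$ is bounded, it has finitely many
terms $S_1,\dots,S_N$ such that every term is within $\delta$ of one of them.
The number $N$ does not depend on $J$. Split $\{1,\dots,J\}$ into groups
$G_1,\dots,G_N$, some possibly empty, with $\|\Sigma_j-S_n\|\le\delta$ for
$j\in G_n$. For such $j$ and any $\Lambda\in\ST$,
\[
  (\Lambda+\Sigma_j)^{-1}
  =(\Lambda+S_n)^{-1}+(\Lambda+\Sigma_j)^{-1}(S_n-\Sigma_j)(\Lambda+S_n)^{-1}.
\]
Each inverse here has operator norm at most $1/a$, so the last term has operator
norm at most $\delta/a^2$. Multiply by $W_j$, average over $j$, and factor
$(\Lambda+S_n)^{-1}$ out of the sum over $G_n$. This gives a bound that is free
of $\Lambda$:
\[
  D_J(W)\le\frac1{aJ}\sum_{n=1}^N\Big\|\sum_{j\in G_n}W_j\Big\|
  +\frac{\delta}{a^2J}\sum_j\|W_j\| .
\]
The $W_j$ are independent and centered, so
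$\E\|\sum_{j\in G_n}W_j\|^2=\sum_{j\in G_n}\E\|W_j\|^2\le Jv^2$. By the triangle
inequality in $L^2$,
\[
  \|D_J(W)\|_{L^2}\le\frac{Nv}{a\sqrt J}+\frac{\delta v}{a^2}.
\]
Let $J\to\infty$ and then $\delta\to0$.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Since $\|\theta_j\|^2+\tr\Sigma_j=\E\|y_j\|^2\le\sqrt m$, the sequence
$(\Sigma_j)$ is bounded and $\E\|\varepsilon_j\|^4\le16m$. By Cauchy--Schwarz,
$\E\|\varepsilon_jy_j'\|^2\le4m$. Hence each of $(u_j)$, $(V_j)$ and $(w_j)$ is
an independent, centered sequence that is bounded in $L^2$. It follows that
$\overline u_J:=\frac1J\sum_ju_j$ tends to zero in $L^2$, and by
Lemma \ref{lem:group} so do $D_J(V)$ and $D_J(w)$.

Let $\rho_J$ be the largest norm of an admissible common location. That is,
$\rho_J^2=\|\overline y_J\|^2$ for $\M=\M_{\mathrm m}$ and
$\rho_J^2=\sum_tq_t^2$ for $\M=\M_{\mathrm g}$. Averaging \eqref{eq:decomp} over
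$j$ gives
\begin{equation}\label{eq:bound}
  \Delta_J(\M)\le|\overline u_J|+2\sqrt T\,D_J(V)+2\rho_JD_J(w).
\end{equation}
Because $\E[\rho_JD_J(w)]\le\|\rho_J\|_{L^2}\|D_J(w)\|_{L^2}$, it is enough to
show that $\E\rho_J^2$ is bounded.

For (i), convexity gives $\rho_J^2\le\frac1J\sum_j\|y_j\|^2$. For (ii), at least
$J-\lceil(1-\tau)J\rceil+1>\tau J$ of the numbers $|y_{jt}|$ are greater than or
equal to $q_t$. Thus $\tau Jq_t^2\le\sum_jy_{jt}^2$, and summing over $t$ gives
$\rho_J^2\le\frac1{\tau J}\sum_j\|y_j\|^2$.\footnote{The other usual definitions
of the sample quantile, including the interpolated ones, do not exceed the next
order statistic. For them the same count applies with $\tau/2$ in place of
$\tau$ once $J\ge2/\tau$.} In both cases $\E\rho_J^2\le\sqrt m/\tau$.\qed

\subsection{Proof of Theorem \ref{thm:cov}}\label{app:covproof}

Let $z_{ji}$ be the $i$th column of $Z_j$, and put $W_j^{(i)}:=w_jz_{ji}'$. Each
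sequence $W^{(i)}$ satisfies the conditions of Lemma \ref{lem:group}. For
$\mu_j=Z_j\gamma$,
\[
  \mu_j'(\Lambda+\Sigma_j)^{-1}w_j
  =\sum_{i=1}^k\gamma_i\tr\big((\Lambda+\Sigma_j)^{-1}W_j^{(i)}\big).
\]
Hence \eqref{eq:bound} holds for $\M_{\mathrm{cov}}$ with its last term replaced
by $2\sqrt TB\|\hat\gamma^{\mathrm{OLS}}\|\sum_iD_J(W^{(i)})$. By the conditions
on the $Z_j$, there is a constant $C$ such that
$\|\hat\gamma^{\mathrm{OLS}}\|\le\frac CJ\sum_j\|y_j\|$ for all large $J$. The
right-hand side is bounded in $L^2$, so Cauchy--Schwarz again completes the
proof.\qed

\section{Rate of convergence}\label{app:rate}

For $T=1$, the uniform error of the URE is known to be $O(J^{-1/2})$; see, for
example, \citet[Appendix C.2]{iw}. The following sharpening of
Lemma \ref{lem:group} gives this rate for all $T$. It bounds the supremum of an
analytic function by an integral, a technique familiar from the study of random
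analytic functions (e.g., \citealp{shirai}).

\begin{lemma}\label{lem:rate}
Under the conditions of Lemma \ref{lem:group}, with $b:=\sup_js_1(\Sigma_j)$ and
$\eta:=a/b$,
\[
  \|D_J(W)\|_{L^2}\le\frac{2(1+1/\eta)^{T^2}}{b\eta^2}\,\frac{v}{\sqrt J}.
\]
\end{lemma}

\begin{proof}
Let $U_r:=\{X\in\mathbf{C}^{T\times T}:s_1(X)<r\}$ and $P_j:=I_T-\Sigma_j/b$, so
that $s_1(P_j)\le1-\eta$. For $X\in U_{1+\eta}$ we have $s_1(X)\le2$ and
$s_1(XP_j)\le1-\eta^2$. Hence $I_T-XP_j$ has an inverse of operator norm at most
$\eta^{-2}$. The function
\[
  F(X):=\frac1{bJ}\sum_j(I_T-XP_j)^{-1}XW_j
\]
is therefore holomorphic on $U_{1+\eta}$. Its summands are independent and
centered, so $\E\|F(X)\|^2\le4v^2/(b^2\eta^4J)$ for each $X\in U_{1+\eta}$.

For $\Lambda\in\ST$, put $X_\Lambda:=b(\Lambda+bI_T)^{-1}$. Then
$s_1(X_\Lambda)\le1$ and $X_\Lambda^{-1}-P_j=(\Lambda+\Sigma_j)/b$, so
$F(X_\Lambda)$ equals the average \eqref{eq:avg}. For $H\in U_\eta$, the map
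$z\mapsto F(X_\Lambda+zH)$ is holomorphic on a neighborhood of the closed unit
disc. The mean value property and Jensen's inequality give
\[
  \|F(X_\Lambda)\|^2
  \le\frac1{2\pi}\int_0^{2\pi}\|F(X_\Lambda+e^{i\phi}H)\|^2\,d\phi .
\]
Integrate over $H\in U_\eta$. Multiplication by $e^{i\phi}$ preserves both
$U_\eta$ and Lebesgue measure, and $X_\Lambda+U_\eta\subset U_{1+\eta}$. Taking
the supremum over $\Lambda$ then yields
\[
  D_J(W)^2\le\frac1{\vol(U_\eta)}\int_{U_{1+\eta}}\|F(X)\|^2\,dX .
\]
Take expectations inside the integral and use
$\vol(U_{1+\eta})/\vol(U_\eta)=(1+1/\eta)^{2T^2}$.
\end{proof}

Since $\|\overline u_J\|_{L^2}=O(J^{-1/2})$, using Lemma \ref{lem:rate} in
Appendices \ref{app:main} and \ref{app:covproof} gives
$\E\Delta_J(\M)=O(J^{-1/2})$ in Theorems \ref{thm:main} and \ref{thm:cov}. By
Lemma \ref{lem:oracle}, the excess risk is also $O(J^{-1/2})$. The rate for
$\Delta_J$ cannot be improved in general. If $T=1$ and the $y_j$ are standard
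normal, the choice $\mu_0=0$, $\Lambda=0$ shows that
$\Delta_J(\M_{\mathrm g})\ge|\frac1J\sum_jy_j^2-1|$, whose mean is of exact
order $J^{-1/2}$.

\end{appendices}
\end{document}
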